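# ASYMPTOTIC STATISTICAL EQUIVALENCE FOR SCALAR ERGODIC DIFFUSIONS ON THE WHOLE LINE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A stationary scalar diffusion with unit diffusion coefficient is observed over a long time. Its drift is unknown on the whole line, grows at most linearly, is uniformly restoring outside a compact set, and lies in a Hölder class of arbitrary order $\beta\in(0,1]$. This experiment is shown to be globally asymptotically equivalent, at a polynomial rate, to observing a branching diffusion in the space variable. Whether it is also equivalent to a Gaussian experiment depends on the tails of the drift. For the class of all such drifts with a uniform Hölder constant, it is not. Two families of subclasses are then treated under mild regularity conditions. If the drift is known up to a relative error $\rho(|x|)$ and the Hölder constant may grow quadratically, a Gaussian equivalent exists if and only if $\rho\to0$, and the exact order of the smallest Le Cam distance is found. If the Hölder constant is uniform and only a concave lower bound on the restoring force is known, a Gaussian equivalent exists if and only if this bound tends to infinity.

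*2020 Mathematics Subject Classification.* 62B15, 62G20, 62M05, 60J55.

*Key words and phrases.* Asymptotic equivalence, Le Cam distance, ergodic diffusion, local time, Ray–Knight theorem, Gaussian experiment.

## 1. INTRODUCTION

Many nonparametric models behave alike in large samples, and Le Cam's distance $\Delta$ makes this precise. When the distance between two sequences of experiments tends to zero, every procedure for one of them has a counterpart for the other with the same asymptotic risk under bounded losses. In this sense Brown and Low (1996) and Nussbaum (1996) reduced regression and density estimation to Gaussian white noise. Both reductions fail at smoothness $1/2$ (Brown and Zhang 1998). The second also fails when the densities may be too small (Ray and Schmidt-Hieber 2019).

For an ergodic process on an unbounded state space small densities cannot be avoided, and few global Gaussian approximations are known. Delattre and Hoffmann (2002) treat a null recurrent diffusion with compactly supported drift. Dalalyan and Reiß (2006) obtain local and global results for scalar ergodic diffusions, and Dalalyan and Reiß (2007) obtain local results in higher dimensions. Grama and Neumann (2006) compare autoregression with regression, and Genon-Catalot and Larédo (2014) compare diffusions with their Euler schemes.

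We consider the model of Dalalyan and Reiß (2006). One observes the stationary solution of
$$dX_t=b(X_t)\,dt+dW_t,\qquad t\in[0,T], \tag{1.1}$$
where, for fixed $C_0,A,\gamma>0$, the drift belongs to
$$\Sigma:=\big\{b\in \mathrm{Lip}_{\rm loc}(\mathbb R)\ \big|\ |b(x)|\le C_0(1+|x|)\ \ \forall x,\quad b(x)\,\mathrm{sgn}(x)\le-\gamma\ \ \forall |x|>A\big\}.$$
The invariant density is $\mu_b(x)=\mu_b(0)\exp(2\int_0^xb)$. Their global result, Theorem 3.5, gives equivalence with a Gaussian experiment at the rate $T^{-(\beta-1/2)/(4\beta+2)}$. It assumes that $b$ is Hölder continuous of order $\beta>1/2$ and is *known outside a compact interval*. In their Remark 3.2 they trace the second assumption to the variance of local time, and suggest that exponentially small deviations from a known drift could be admitted. Our aim is to remove both assumptions and to find out what a Gaussian approximation requires of the tails.

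Fix $\beta\in(0,1]$, $L>0$, $p\ge0$ and a known function $b_0\in\Sigma\cup\{0\}$. Let $\Sigma(\beta)$ consist of all $b\in\Sigma$ with
$$|(b-b_0)(x)-(b-b_0)(y)|\le L(1+|x|)^p|x-y|^\beta\qquad\text{for }|x-y|\le1. \tag{1.2}$$
Put
$$m(x):=\sqrt{T\mu_b(x)},\qquad K:=T^{\beta/(4\beta+2)},\qquad u:=m(0)+K\xi,\quad \xi\sim N(0,1).$$
Theorem 2.7 states that, over all of $\Sigma(\beta)$, the experiment (1.1) is within distance $O(K^{-1}\log^2T)$ of observing Feller's branching diffusion
$$dY_x=2b(x)Y_x\,dx+2\sqrt{Y_x}\,dB_x,\qquad x\in\mathbb R, \tag{1.3}$$
solved outwards from $Y_0=u^2$. This is the same as observing $Y_0$ and the regression model $dZ_x=b(x)\sqrt{Y_x}\,dx+dB_x$, whose design is generated by $dY=2\sqrt Y\,dZ$.

Our main result, Theorem 3.4, concerns the distance $D_T$ from (1.1) to the nearest Gaussian experiment, where both mean and covariance may depend on $b$ and $T$ in any way. Let $g$ be positive and concave.

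- Suppose that $|b_0(x)|\asymp g(|x|)$ and $|b(x)/b_0(x)-1|\le\rho(|x|)$ for $|x|>A$, where $\rho$ is non-increasing and $\rho(2x)\gtrsim\rho(x)$. If $p\ge2$ or $g$ is bounded, then
$$D_T\asymp\rho(x_T),\qquad\text{where } x_T\,g(x_T)=\log T.$$
Thus an arbitrarily slow decay of $\rho$ is sufficient, and some decay is necessary.

- Suppose that $b_0=0$, $p=0$, and that we only know $|b(x)|\ge g(|x|)$ for $|x|>A$. If this class is non-empty and $\lim g(x)/x<\min(C_0,L)$, then with $\Gamma=g(\sqrt{\log T})$
$$\Gamma^{-(1+\beta)}\lesssim D_T\lesssim\big(\Gamma^{-1}\log(2+\Gamma)\big)^{1+\beta}.$$
Thus a Gaussian equivalent exists if and only if $g$ is unbounded.

The upper bounds are attained by an explicit Gauss–Markov process. Taking $g\equiv\gamma$ shows that the class $\Sigma$ itself is critical: Gaussian equivalence fails for it, and holds for uniformly Hölder drifts as soon as $\gamma$ is replaced by an unbounded $g$. When the drift is known outside a compact interval, we obtain Gaussian equivalence for every $\beta>0$ at the rate $T^{-\beta/(4\beta+2)}\log^2T$.

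Several ingredients come from earlier work. Reading local time as a design is the idea of Dalalyan and Reiß (2006). Deriving Ray–Knight theorems with drift from Girsanov's theorem is standard, see for instance Pardoux and Wakolbinger (2011). The branching structure of local times has been used for inference on random walks by Comets et al. (2014). The idea that of order $\sqrt n$ observations can be added to a sample under any positive smoothness goes back to Low and Zhou (2007); see also Ray and Schmidt-Hieber (2018) and the shuffling method of Axelrod et al. (2022). Like Ray and Schmidt-Hieber (2019), we derive non-equivalence from two parameters that differ where data are scarce. Their bound concerns one given white noise model, whereas ours holds against all Gaussian experiments.

Section 2 proves the equivalence with (1.3), and Section 3 treats the Gaussian approximation. Section 4 draws consequences for compact intervals and for local Gaussian shifts. Moment formulae and a preliminary estimator are given in the Appendix.

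## 2. GLOBAL EQUIVALENCE

**2.1. The general idea.** Start the diffusion at zero and stop it when its local time at zero reaches a level $\ell$. The local time profile is then a sufficient statistic, and it solves (1.3) exactly, also in regions that are rarely visited. It remains to compare this stopping rule with the fixed horizon $T$. For $\ell\approx T\mu_b(0)$ the two differ by little more than $\sqrt T$ units of local time. We supply the missing amount by adding to the profile a small branching diffusion with estimated drift. The addition is hard to detect, because only the sum of the two processes is revealed.

**2.2. Definition of experiments.** Throughout, $T$ is large. The constants $c,C>0$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the quantities defining the parameter class. The norm $\|\cdot\|_{TV}$ is the supremum over events, and $\Delta$ is the larger of the two deficiencies in this norm.

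Equations in the space variable are solved outwards from the origin. On the negative half-line, the reflected process solves the same equation with $b(x),b_0(x)$ replaced by $-b(-x),-b_0(-x)$ and with an independent Brownian motion. Given the value at zero the two halves are independent, so their total variation bounds add. We therefore write out estimates only for $x\ge0$.

For $x\ge 0$ set
$$\psi_b(x):=\exp\int_0^xb,\qquad S_b(x):=\int_0^x\psi_b^{-2},\qquad v_b:=\psi_b^2S_b .$$
Then $m=m(0)\psi_b$. Uniformly over $b\in\Sigma$,
$$\psi_b(x)\lesssim e^{-\gamma(x-y)}\psi_b(y)\quad(0\le y\le x),\qquad v_b\lesssim1,\qquad \mu_b(0)\asymp1. \tag{2.1}$$

**2.1. Definition.** *The experiment $\mathbb E(T)$ is generated by the stationary solution of (1.1). The experiment $\mathbb F(\ell)$ is generated by the solution of (1.3) with $Y_0=\ell$. The experiment $\mathbb B(T)$ is generated by the solution of (1.3) with $Y_0=u^2$, where $\xi$ is independent of $B$. Unless a subset is specified, the parameter set is $\Sigma(\beta)$.*

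For any locally bounded $b$, equation (1.3) has a pathwise unique non-negative strong solution by the Yamada–Watanabe theorem, and zero is absorbing.

**2.3. Likelihood ratio and equivalent experiments.** We begin with two standard consequences of Girsanov's theorem.

**2.2. Lemma.** *Let $dV=\alpha(x,V)dx+s(V)dB$, $x\ge0$, be either of the form (1.3) or affine in $V$ with $s=1$, with locally bounded coefficients. Let an adapted process $V'$ with the same initial law satisfy $dV'=\alpha(x,V')dx+s(V')(\theta_xdx+dB)$, with $\theta$ progressively measurable. Then*
$$\|\mathcal L(V')-\mathcal L(V)\|_{TV}^2\le\tfrac14\,\mathbf E\int_0^\infty\theta_x^2\,dx .$$

*Proof.* Assume that the right side is finite, and let $\kappa_j$ be the first $x$ with $\int_0^x\theta^2=j$. Let $V^j$ equal $V'$ up to $\kappa_j$ and follow the unperturbed equation afterwards. Under the measure with density $\exp(-\int_0^{\kappa_j}\theta\,dB-\frac12\int_0^{\kappa_j}\theta^2)$, the process $V^j$ has the law of $V$. Pinsker's inequality gives the bound for $V^j$, and $\mathbf P(\kappa_j<\infty)\to0$. $\square$

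**2.3. Lemma.** *Let $f$ be a known locally bounded function. Observing a solution $Y$ of (1.3) is equivalent to observing $Y_0$ and*
$$dZ_x=(b-f)(x)\sqrt{Y_x}\,dx+dB_x ,$$
*where $B$ is a Brownian motion driving $Y$.*

*Proof.* With an independent Brownian motion $B'$, put
$$dZ=\mathbb 1_{\{Y>0\}}\frac{dY-2fY\,dx}{2\sqrt Y}+\mathbb 1_{\{Y=0\}}dB'.$$
By Lévy's characterisation $Z$ has the stated form, and $dY=2fY\,dx+2\sqrt Y\,dZ$. When $b=f$, strong uniqueness makes $Y$ a measurable function of $(Y_0,Z)$. On bounded intervals the law of $Y$ given $Y_0$ under any $b$ is absolutely continuous with respect to that under $f$. Hence the same two maps serve for all $b$. $\square$

Let $L_t^x$ be the occupation density of $X$, and let $\tau_\ell:=\inf\{t:L_t^0>\ell\}$. The second Ray–Knight theorem (Revuz and Yor 1999, Section XI.2) concerns Brownian motion started at zero. It states that the two halves of $(L^x_{\tau_\ell})_{x\in\mathbb R}$ are independent solutions of $dY=2\sqrt Y\,dB$ with $Y_0=\ell$.

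**2.4. Proposition.** *Observing the diffusion started at zero up to time $\tau_\ell$ is equivalent to $\mathbb F(\ell)$. Consequently $\mathbb F(\ell_1)\otimes\mathbb F(\ell_2)$ is equivalent to $\mathbb F(\ell_1+\ell_2)$. Moreover,*
$$\mathbf E\tau_\ell=\ell/\mu_b(0),\qquad \mathrm{Var}(\tau_\ell)\lesssim\ell. \tag{2.2}$$

*Proof.* Put $Y_x=L^x_{\tau_\ell}$. By recurrence, $\tau_\ell$ is finite both for the diffusion and for Brownian motion, so the laws of the stopped paths are equivalent. Since $X_0=X_{\tau_\ell}=0$, Itô's formula and the occupation formula give the density
$$\exp\Big(\int_0^{\tau_\ell}b(X)\,dX-\frac12\int_0^{\tau_\ell}b^2(X)\,dt\Big)=\exp\Big(-\frac12\int_{\mathbb R}(b'+b^2)(x)\,Y_x\,dx\Big).$$
Thus $Y$ is sufficient. It has compact support, so under Wiener measure integration by parts yields
$$-\frac12\int_0^\infty b'Y\,dx=\frac12b(0)\ell+\int_0^\infty b\sqrt Y\,dB .$$
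The negative half-line contributes the opposite boundary term. The density is therefore the product of the two Girsanov densities that turn $dY=2\sqrt Y\,dB$ into (1.3).

The second assertion follows from the strong Markov property at $\tau_{\ell_1}$. Finally, $\tau_\ell=\int Y_x\,dx$, so (2.2) follows from Lemma 5.1, Minkowski's inequality and (2.1). $\square$

**2.4. Asymptotic equivalence.** We first bound the information contained in additional local time.

**2.5. Proposition.** *For large $n$, all $k\ge0$ and $h=n^{-1/(2\beta+1)}$,*
$$\Delta\big(\mathbb F(2n),\mathbb F(2n+k)\big)\lesssim h+(\log n)^{3/2}\Big(\frac{k^2h^{2\beta}+k}{n}\Big)^{1/2}.$$

*Proof.* By Proposition 2.4 it suffices to pass from $\mathbb F(n)\otimes\mathbb F(n)$ to $\mathbb F(n)\otimes\mathbb F(n+k)$. Keep the first observation and compute from it the estimator $\hat b$ of Lemma 5.2. To the second observation $Y$ add a conditionally independent solution $\tilde Y$ of (1.3), with drift function $\hat b$ and $\tilde Y_0=k$. Given $\hat b$, the sum satisfies (1.3) with the perturbation
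$$\theta=(\hat b-b)\,\tilde Y/\sqrt{Y+\tilde Y}\qquad(0/0:=0)$$
in the sense of Lemma 2.2.

On the event $\mathcal A$ of Lemma 5.2 we have $\psi_{\hat b}\lesssim\psi_b$ and $v_{\hat b}\lesssim1$. Conditionally on $\hat b$, Lemma 5.1 and Chebyshev's inequality then give
$$\mathbf E\tilde Y\lesssim k\psi_b^2,\qquad \mathbf E\tilde Y^2\lesssim k^2\psi_b^4+k\psi_b^2,\qquad \mathbf P(Y<n\psi_b^2/2)\lesssim(n\psi_b^2)^{-1}.$$
Split according to the last event, and note also that $\tilde Y^2/(Y+\tilde Y)\le\tilde Y$. This yields
$$\mathbf E\frac{\tilde Y^2}{Y+\tilde Y}\lesssim\min\Big\{\frac{k^2\psi_b^2+k}{n},\,k\psi_b^2\Big\}\le\frac{k^2}{n}\psi_b^2+\frac kn\min(1,n\psi_b^2).$$
By (5.1) and the exponential decay of $\psi_b$,
$$\mathbf E\Big[\mathbb 1_{\mathcal A}\int_0^\infty\theta^2\Big]\lesssim\int_0^\infty(1+x)^2\Big(\frac{k^2}n\min(\psi_b^2,h^{2\beta})+\frac kn\min(1,n\psi_b^2)\Big)dx\lesssim\frac{k^2h^{2\beta}+k}{n}\log^3n .$$
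Apply Lemma 2.2 conditionally on $\hat b$, then Jensen's inequality, and use $\mathbf P(\mathcal A^c)\lesssim h$. $\square$

**2.6. Proposition.** *Let $k\asymp K\sqrt{T\log T}$. On the parameter set $\{b\in\Sigma(\beta):|T\mu_b(0)-\ell|\le k\}$ we have, uniformly in $\ell$,*
$$\Delta(\mathbb E(T),\mathbb F(\ell))\lesssim K^{-1}\log^2T .$$

*Proof.* For $n\asymp T$ we have $h^{2\beta}\asymp K^{-4}$ and $h\lesssim K^{-1}$. Also $K^3\le\sqrt T$. By Proposition 2.5, the experiments $\mathbb F(\ell\pm2k)$ are therefore within $O(K^{-1}\log^2T)$ of $\mathbb F(\ell)$.

Extend the stationary process to $[0,\infty)$ and let $H$ be its first zero. Then $X_{H+\cdot}$ is the diffusion started at zero. For $x>0$,
$$\mathbf E[H\mid X_0=x]=2\int_0^x\int_y^\infty\psi_b^2(z)\psi_b^{-2}(y)\,dz\,dy\lesssim x,$$
so $\mathbf EH\lesssim1$. By (2.2), the inverse local times of $X_{H+\cdot}$ satisfy $\mathbf E\tau_{\ell-2k}\le T-ck$ and $\mathbf E\tau_{\ell+2k}\ge T+ck$. Hence
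$$\mathbf P(H+\tau_{\ell-2k}>T)+\mathbf P(\tau_{\ell+2k}<T+\sqrt T)\lesssim k^{-1}+Tk^{-2}\lesssim K^{-2}. \tag{2.3}$$
So $\mathbb E(T)$ yields an observation from $\mathbb F(\ell-2k)$ with error $O(K^{-2})$.

Conversely, from $\mathbb F(\ell+2k)$ generate the path started at zero up to $\tau_{\ell+2k}$. Return its segment on $[H',H'+T]$, where $H'$ is independent and uniform on $[0,\sqrt T]$. Up to the error (2.3), the result has the law of $(X_{H+H'+t})_{t\le T}$. Given $X$, the laws of $H+H'$ and $H'$ differ by at most $H/\sqrt T$. Since $(X_{H'+t})_{t\le T}$ has the stationary law, the additional error is $O(T^{-1/2})$. $\square$

**2.7. Theorem.** *For every $\beta\in(0,1]$, on the whole class $\Sigma(\beta)$,*
$$\Delta(\mathbb E(T),\mathbb B(T))\lesssim T^{-\beta/(4\beta+2)}\log^2T .$$

*Proof.* We have $\mathbf EL_T^0=m(0)^2$, and $\mathrm{Var}(L_T^0)\lesssim T$ uniformly over $\Sigma$ (Dalalyan and Reiß 2006, Proposition 5.1). Hence $\mathbf E|(L_T^0)^{1/2}-m(0)|\lesssim1$. Take $\xi$ independent of $X$. Conditioning on $X$ shows that the laws of $(X,(L_T^0)^{1/2}+K\xi)$ and $(X,u)$ differ by $O(1/K)$. At this cost we may add the independent observation $u$ to $\mathbb E(T)$.

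Except with probability $O(1/T)$, we have $|u^2-T\mu_b(0)|\le CK\sqrt{T\log T}$. The kernels of Proposition 2.6 can be chosen measurable in $\ell$. Apply them with $\ell=u^2$ in one direction and with $\ell=Y_0$ in the other. $\square$

## 3. GAUSSIAN APPROXIMATION

**3.1. Main result.** As long as $R:=\sqrt Y$ is positive, Itô's formula gives
$$dR_x=b(x)R_x\,dx+dB_x-\frac{dx}{2R_x}. \tag{3.1}$$
Where the local time is large, the last term is negligible and $R$ is nearly Gaussian. Near the extremes of the path it is not. The question is how much the observations there reveal about $b$.

**3.1. Definition.** *An experiment is called Gaussian if all its measures are laws of Gaussian processes on a common index set. For $\Theta\subset\Sigma$, let $D_T(\Theta)$ be the infimum of $\Delta(\mathbb E(T),\mathbb H)$ over all Gaussian experiments $\mathbb H$, the parameter set being $\Theta$.*

This covers all Gaussian shifts. It also covers the experiment in Theorem 3.5 of Dalalyan and Reiß (2006), whose two components are jointly Gaussian.

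**3.2. Definition.** *Let $w:=\min\{1,T\mu_b(1+|b|)\}$. The Gaussian experiment $\mathbb G(T)$ is generated by $U=m+\zeta$, where*
$$d\zeta_x=\big(b_0+w(b-b_0)\big)(x)\,\zeta_x\,dx+dB_x,\quad x\in\mathbb R,\qquad\zeta_0=K\xi. \tag{3.2}$$

Since $m'=bm$, the observation satisfies $dU=bU\,dx+dB$ wherever $w=1$. The weight $w$ keeps the covariance from revealing $b$ in regions that the diffusion does not reach.

**3.3. Definition.** *Let $g:[0,\infty)\to(0,\infty)$ be continuous, concave and non-decreasing.*

*(a) Let $b_0\in\Sigma$ satisfy $|b_0(x)|\asymp g(|x|)$ for $|x|>A$. Let $\rho:[0,\infty)\to(0,\infty)$ be non-increasing with $\rho(2x)\gtrsim\rho(x)$. Put*
$$\Sigma_1:=\{b\in\Sigma(\beta)\mid |b(x)-b_0(x)|\le\rho(|x|)\,|b_0(x)|\ \ \forall|x|>A\},$$
*and define $x_T$ by $x_Tg(x_T)=\log T$.*

*(b) Let $b_0=0$ and $p=0$. Put*
$$\Sigma_2:=\{b\in\Sigma(\beta)\mid |b(x)|\ge g(|x|)\ \ \forall|x|>A\},\qquad\Gamma:=g(\sqrt{\log T}).$$

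The proof of the main theorem is completed in Section 3.4.

**3.4. Theorem.** *Let $\beta\in(0,1]$.*

*(a) Assume $g(x)^{1+\beta}\lesssim(1+x)^p$, which holds if $p\ge2$ or if $g$ is bounded. Then on $\Sigma_1$*
$$\rho(x_T)\lesssim D_T(\Sigma_1)\le\Delta(\mathbb E(T),\mathbb G(T))\lesssim\rho(x_T).$$
*In particular, $D_T(\Sigma_1)\to0$ if and only if $\rho(x)\to0$.*

*(b) Assume $\Sigma_2\neq\emptyset$ and $\lim_{x\to\infty}g(x)/x<\min(C_0,L)$. Then on $\Sigma_2$*
$$\Gamma^{-(1+\beta)}\lesssim D_T(\Sigma_2)\le\Delta(\mathbb E(T),\mathbb G(T))\lesssim\Big(\frac{\log(2+\Gamma)}{\Gamma}\Big)^{1+\beta}.$$
*In particular, $D_T(\Sigma_2)\to0$ if and only if $g$ is unbounded.*

*In both parts the extra assumptions are needed only for the lower bound.*

The choice $g\equiv\gamma$ in (b) gives the following.

**3.5. Corollary.** *If $b_0=0$, $p=0$ and $\Sigma(\beta)\ne\emptyset$, then $\liminf_{T\to\infty}D_T(\Sigma(\beta))>0$. No family of Gaussian experiments is asymptotically equivalent to $\mathbb E(T)$ on this class.*

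**3.6. Remark.** Let $\rho(x)=(1+x)^{-s}$ with $s>0$. Part (a) gives $D_T\asymp(\log T)^{-s}$ for bounded $b_0$. For the Ornstein–Uhlenbeck drift $b_0(x)=-x$ with $p=2$ it gives $D_T\asymp(\log T)^{-s/2}$; here $b-b_0$ may be unbounded when $s<1$.

For $g(x)\asymp(1+x)^\alpha$ with $0<\alpha\le1$, part (b) determines $D_T$ as $(\log T)^{-\alpha(1+\beta)/2}$ up to a factor $(\log\log T)^{1+\beta}$. We do not know whether this factor can be removed. Nor do we claim that the rate in Theorem 2.7 is optimal.

**3.2. Upper bounds.** The initial values $R_0=|u|$ and $U_0=u$ differ with probability $O(1/T)$. This is smaller than all bounds below, and we ignore it.

**3.7. Proposition.** *On $\Sigma_1$ we have $\Delta(\mathbb B(T),\mathbb G(T))\lesssim\rho(x_T)$.*

*Proof.* We may assume $\rho\to0$. Then $-b\asymp g$ beyond a fixed point, and on $[0,\infty)$ we have $1+|b|\asymp g$ and $|b-b_0|\lesssim\rho g$. By concavity, $\int_y^xg\ge g(x)(x-y)/2$. So for $f\in\{b,b_0\}$ and $0\le y\le x$,
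$$\frac{\psi_f(x)}{\psi_f(y)}\lesssim\exp\Big(-2c\int_y^xg\Big)\le e^{-cg(x)(x-y)},\qquad v_f\lesssim1/g. \tag{3.3}$$
Put $\nu:=m^2g$. Then $w\asymp\min(1,\nu)$, and $w=1$ where $\nu\ge C$.

Apply Lemma 2.3 with $f=b_0$, and solve $dU'=b_0U'dx+dZ$ with $U_0'=R_0$. Observing $U'$ is equivalent to $\mathbb B(T)$, and
$$dU'=b_0U'\,dx+(b-b_0)R\,dx+dB. \tag{3.4}$$
This is the equation of $U$ with the perturbation
$$\theta=(b-b_0)\big[(1-w)(R-m)-wJ\big],\qquad J:=U'-R .$$

We bound $J$ in two ways. First, let $\bar m=|u|\psi_b$. Lemma 5.1 gives $\|R-\bar m\|_{L^4(\mathbf P)}\lesssim g^{-1/2}$. Moreover, $U'-\bar m$ starts from zero and solves (3.4) with $R$ replaced by $R-\bar m$. Variation of constants, Minkowski's inequality and (3.3) give the same bound for $U'-\bar m$. Hence $\|J_x\|_{L^4(\mathbf P)}\lesssim g(x)^{-1/2}$.

Second, on the event $G_x=\{R\ge m/2\text{ on }[0,x]\}$, equations (3.1) and (3.4) give
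$$0\le J_x=\int_0^x\frac{\psi_{b_0}(x)}{\psi_{b_0}(y)}\frac{dy}{2R_y}\lesssim\frac1{m(x)g(x)} .$$
Doob's inequality for the martingale $Y/\psi_b^2$ yields
$$\mathbf P(G_x^c)\le\mathbf P\big(u^2<m(0)^2/2\big)+32\,v_b(x)/m(x)^2\lesssim1/\nu(x),$$
where we used $\nu\lesssim T$. Applying the Cauchy–Schwarz inequality on $G_x^c$, we find $\mathbf EJ^2\lesssim g^{-1}\min(1,\nu^{-1/2})$. Also $\mathbf E(R-m)^2\lesssim m^2=\nu/g$. Therefore
$$\mathbf E\theta^2\lesssim\rho^2g\,\min(\nu,\nu^{-1/2}).$$

Choose $z$ with $\nu(z)=1$. Then $\log T\lesssim zg(z)$, so $z\gtrsim x_T$. For $y\le x$, concavity gives $g(x)/g(y)\lesssim1+x-y$. Together with (3.3), this implies $\min(\nu,\nu^{-1/2})(x)\lesssim\exp(-c|\int_z^xg|)$. Splitting the integral at $z/2$, we obtain
$$\int_0^\infty\mathbf E\theta^2\lesssim\exp\Big(-c\int_{z/2}^zg\Big)+\rho(z/2)^2\lesssim T^{-c'}+\rho(x_T)^2$$
for some $c'>0$. The doubling condition and $x_T\lesssim\log T$ give $\rho(x_T)\gtrsim(\log T)^{-C}$, so the second term dominates. Lemma 2.2 completes the proof. $\square$

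On $\Sigma_2$ no known function approximates $b$ in the tails. We estimate $b$ shortly before the branching process dies out, and extrapolate it by a constant.

**3.8. Proposition.** *On $\Sigma_2$ we have $\Delta(\mathbb B(T),\mathbb G(T))\lesssim(\Gamma^{-1}\log(2+\Gamma))^{1+\beta}$.*

*Proof.* We may assume $\Gamma\to\infty$. Put $q:=\Gamma^2\lesssim\log T$, and define $x_*>A$ by $m(x_*)=q/2$. Linear growth of $b$ and (2.1) give $\sqrt{\log T}\lesssim x_*\lesssim\log T$. Hence $a:=|b(x_*)|$ satisfies $\Gamma\lesssim a\lesssim\log T$. Set
$$\lambda:=\log a,\qquad\delta:=\frac{\lambda}{q\sqrt a},\qquad\vartheta:=\lambda\delta+\Big(\frac\lambda a\Big)^{1+\beta}.$$
Then $\vartheta\ge a^{-2}$ and $\vartheta+q^{-1}\lesssim(\Gamma^{-1}\log\Gamma)^{1+\beta}$. The quantities $x_*,a,\lambda,\delta,\vartheta$ depend on $b$ and enter only the analysis. By (1.2), $|b+a|\le L$ on $[x_*-1,x_*+1]$, so
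$$v_b(x_*)\le a^{-1}+e^{-a}v_b(x_*-1)\lesssim a^{-1}.$$

*Step 1: equivalent experiments.* Let $V$ denote $R$ in $\mathbb B(T)$ and $U$ in $\mathbb G(T)$. Let $\sigma_0$ and $\sigma$ be the first points where $V$ reaches $2q$ and $q$. If $V_0\le2q$ or $\sigma=\infty$, leave the path unchanged. Otherwise write $t=x-\sigma$ and define
$$\hat a:=\frac{\log2}{\sigma-\sigma_0},\qquad\hat m(t):=qe^{-\hat at},\qquad\hat w:=\min\{1,(1+\hat a)\hat m^2\}.$$
Keep the path up to $\sigma$, and replace the remainder by a process $Z$ started at zero. In $\mathbb B(T)$, take $Z$ from Lemma 2.3 with $f=-\hat a$. In $\mathbb G(T)$, use the invertible transformation
$$dZ=dU+\hat a\big[\hat m+\hat w(U-\hat m)\big]dt .$$
Both experiments are thereby replaced by equivalent ones on a common space. We show that the two resulting laws differ by $O(\vartheta+q^{-1})$.

*Step 2: the path up to $\sigma$.* Let $\mathcal A$ be the event that $|V/m-1|<\delta$ on $[0,\sigma]$. On this event $\sigma<x_*$. On $[0,x_*]$ we have $w=1$, so $U/m-1$ is a centred Gaussian martingale there. Its final variance is
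$$K^2/m(0)^2+v_b(x_*)/m(x_*)^2\lesssim(q^2a)^{-1}=\delta^2/\lambda^2 .$$
Thus in $\mathbb G(T)$ we have $\mathbf P(\mathcal A^c)\le2e^{-c\lambda^2}\lesssim\vartheta$.

Stop $V$ at $\sigma$, or earlier if $|V/m-1|\ge\delta$. Up to this point, by (3.1), $R$ solves the equation of $U$ with the perturbation $-1/(2R)$. The integral of its square is at most
$$\int_0^{x_*}m^{-2}=v_b(x_*)/m(x_*)^2\lesssim q^{-2}.$$
Continue $R$ by the unperturbed equation and apply Lemma 2.2. The laws of the stopped paths then differ by $O(1/q)$. It remains to compare the conditional laws of $Z$, given a stopped path in $\mathcal A$.

*Step 3: the estimator.* On $\mathcal A$ we have $m(\sigma_0)=2q(1+O(\delta))$ and $m(\sigma)=q(1+O(\delta))$. Hence $\int_{\sigma_0}^{x_*}|b|\le2$, so that $x_*-\sigma_0\le4/a$. Also $\int_{\sigma_0}^\sigma|b|=\log2+O(\delta)$. With (1.2) this gives $|\hat a-a|\lesssim a\delta+a^{-\beta}$.

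From now on all functions are evaluated at $\sigma+t$. On $[0,t_1]$, where $t_1:=20\lambda/a$, we obtain
$$|b+\hat a|\lesssim a\delta+(\lambda/a)^\beta=a\vartheta/\lambda,\qquad m=\hat m\,(1+O(\vartheta)),\qquad w=\hat w\,(1+O(\vartheta)). \tag{3.5}$$
Write $\hat w(t)=e^{-2\hat a(t-t_0)_+}$. Since $1\le q\lesssim a^2$, we have $\lambda/(3a)\le t_0\le3\lambda/a$. For $t\le t_0-1/a$ we have $w=\hat w=1$.

*Step 4: the path after $\sigma$.* The drift of $Z$ is $(b+\hat a)m+\theta_1$ in $\mathbb B(T)$ and $(b+\hat a)m-\theta_2+\theta_3$ in $\mathbb G(T)$, where
$$\theta_1=(b+\hat a)(R-m),\qquad\theta_2=\hat a(1-\hat w)(m-\hat m),\qquad\theta_3=(wb+\hat w\hat a)\,\zeta .$$
We compare both laws with that of Brownian motion with drift $(b+\hat a)m$. By the strong Markov property and Lemma 2.2, it suffices to prove $\int_0^\infty\mathbf E\theta_i^2\,dt\lesssim\vartheta^2$ for $i=1,2,3$, where expectations are now conditional on the stopped path.

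Consider first $[0,t_1]$. Lemma 5.1, applied from $\sigma$ onwards, gives $\mathbf E(R-m)^2\lesssim a^{-1}+\delta^2\hat m^2$. Since $q^2\delta^2=\lambda^2/a$, the bounds (3.5) yield
$$\int_0^{t_1}\mathbf E\theta_1^2\lesssim\Big(\frac{a\vartheta}\lambda\Big)^2\frac{\lambda+\lambda^2}{a^2}\lesssim\vartheta^2,\qquad\int_0^{t_1}\theta_2^2\lesssim a^2\vartheta^2\int_{t_0}^\infty\hat m^2\lesssim\vartheta^2 .$$
The coefficient $wb$ in (3.2) is at most $-a/2$ on $[0,t_0]$ and is negative afterwards. At $t=0$ we have $\zeta^2\lesssim q^2\delta^2$. Therefore, for all $t\ge0$,
$$\mathbf E\zeta^2\lesssim\frac{\lambda^2}ae^{-a\min(t,t_0)}+\frac1a+(t-t_0)_+ .$$
For $t\ge t_0-1/a$ the first term is $O(1/a)$. By (3.5), the factor $wb+\hat w\hat a$ is $O(a\vartheta/\lambda)$ up to $t_0-1/a$, and $O(a\vartheta\hat w)$ from there to $t_1$. Hence
$$\int_0^{t_1}\mathbf E\theta_3^2\lesssim\Big(\frac{a\vartheta}\lambda\Big)^2\frac{\lambda^2+\lambda}{a^2}+a^2\vartheta^2\int_{t_0-1/a}^\infty\hat w^2\Big(\frac1a+(t-t_0)_+\Big)dt\lesssim\vartheta^2 .$$

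For $t\ge t_1$ crude bounds are enough. There we have
$$m^2+\hat m^2\lesssim a^{-20}e^{-2\gamma(t-t_1)},\qquad|b|\lesssim a+t,\qquad\mathbf ER^2\lesssim m^2,\qquad\mathbf E\zeta^2\lesssim1+t,$$
and $w+\hat w\lesssim(a+t)(m^2+\hat m^2)$. So each of the three remaining integrals is $O(a^{-4})=O(\vartheta^2)$. $\square$

**3.3. Lower bounds.** If two drifts differ only in a region that is missed with positive probability, their likelihood ratio has an atom. Gaussian likelihood ratios cannot imitate this, because of the following two known facts.

- By the Feldman–Hájek theorem, two Gaussian measures $G_0,G_1$ are either singular or equivalent. In the second case $\log(dG_1/dG_0)$ is an $L^2(G_0)$-limit of polynomials of degree at most two in the coordinates (Bogachev 1998, Sections 2.7 and 6.4).
- A non-zero polynomial $Q$ of degree at most two in a Gaussian vector satisfies $\mathbf P(|Q|\le s)\le C(s/\|Q\|_{L^2})^{1/2}$ for all $s>0$, with a universal constant $C$ (Carbery and Wright 2001, Theorem 8). This inequality passes to $L^2$-limits.

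**3.9. Lemma.** *Suppose that the restrictions of $P_0$ and $P_1$ to some event of $P_0$-probability at least $\pi>0$ coincide. Then, for all Gaussian measures $G_0,G_1$ and with a universal $c>0$,*
$$\Delta\big((P_0,P_1),(G_0,G_1)\big)\ge c\,\pi^3\,\|P_0-P_1\|_{TV}.$$

*Proof.* Let $d$ exceed the left side, and put $s=16d/\pi$. If $s>1/2$, then $d>\pi/32$ and there is nothing to prove. As usual for binary experiments (Torgersen 1991), consider
$$\Phi(t)=\|P_1-tP_0\|_{L^1},\qquad\Psi(t)=\|G_1-tG_0\|_{L^1},\qquad t\ge0 .$$
Randomisations contract the $L^1$-norm, so $|\Phi(t)-\Psi(t)|\le2(1+t)d$.

Let $\Lambda$ and $\Lambda'$ be the densities of the absolutely continuous parts of $P_1$ and $G_1$ with respect to $P_0$ and $G_0$. Then
$$\Phi(1+s)+\Phi(1-s)-2\Phi(1)=2\int(s-|\Lambda-1|)_+\,dP_0\ge2s\pi .$$
The same identity for $\Psi$ gives
$$2s\,G_0(|\Lambda'-1|<s)\ge2s\pi-16d=s\pi .$$
Thus $G_0$ and $G_1$ are not singular, and $G_0(|\log\Lambda'|\le2s)\ge\pi/2$. The two facts above imply $\|\log\Lambda'\|_{L^2(G_0)}\le Cs/\pi^2$. Consequently
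$$\|P_0-P_1\|_{TV}\le2d+\int(1-\Lambda')_+\,dG_0\le2d+\int|\log\Lambda'|\,dG_0\le C'd/\pi^3.\qquad\square$$

Fix a smooth function $\phi\ge0$ supported in $[0,1]$ with $\int\phi=1$.

**3.10. Proposition.** *Let $b$, $z>A+1$, $a\gtrsim1$ and $\varepsilon\in[-1,1]$, all possibly depending on $T$, satisfy*
$$S_b(z)=T,\qquad|b|\asymp a\ \text{ on }[z-1,z+2/a].$$
*If $\Theta\subset\Sigma(\beta)$ contains both $b$ and $\tilde b:=b-\varepsilon a\phi(a(\cdot-z))$, then*
$$D_T(\Theta)\ge c|\varepsilon|-CK^{-1}\log^2T .$$

*Proof.* Splitting the integral that defines $v_b(z)$ at $z-1$ gives $v_b(z)\asymp1/a$. Hence $\psi_b^{-2}(z)\asymp aT$, and
$$|\mu_b(0)-\mu_{\tilde b}(0)|\lesssim\int_z^\infty\psi_b^2\lesssim1/T .$$
So the laws of $u$ under $b$ and $\tilde b$ differ by $O(T^{-1/2})$. Let $P_0$ and $P_1$ be the laws of (1.3) under $b$ and $\tilde b$, both started from $u^2$ with $u$ distributed as under $b$. By Theorem 2.7, the pair $(P_0,P_1)$ is within $O(K^{-1}\log^2T)$ of $\mathbb E(T)$ restricted to $\{b,\tilde b\}$.

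The drifts agree on $(-\infty,z]$ and zero is absorbing, so $P_0$ and $P_1$ coincide on $\{Y_z=0\}$. By Lemma 5.1 this event has probability $\mathbf E\exp(-u^2/(2T))\gtrsim1$.

Let $z'=z+2/a$. Both $S_b(z')$ and $S_{\tilde b}(z')$ are of order $T$. The function $\psi_{\tilde b}^{-2}-\psi_b^{-2}$ does not change sign, so
$$|S_{\tilde b}(z')-S_b(z')|\ge|e^{2\varepsilon}-1|\int_{z+1/a}^{z'}\psi_b^{-2}\gtrsim|\varepsilon|T .$$
Since $u^2\asymp T$ with probability at least $1/2$, the event $\{Y_{z'}=0\}$ shows that
$$\|P_0-P_1\|_{TV}\ge\Big|\mathbf E\Big[e^{-u^2/(2S_{\tilde b}(z'))}-e^{-u^2/(2S_b(z'))}\Big]\Big|\gtrsim|\varepsilon| .$$
Now apply Lemma 3.9. $\square$

The proposition applies, with $\varepsilon$ fixed, to any subclass of $\Sigma(\beta)$ that contains a drift which is constant for large $x$, together with its perturbations by distant translates of one small bump of this form. Additional smoothness therefore does not remove the obstruction in Corollary 3.5.

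**3.4. Proof of Theorem 3.4.** All rates in the theorem are at least a negative power of $\log T$, so terms of order $K^{-1}\log^2T$ are negligible. The upper bounds follow from Theorem 2.7 and Propositions 3.7 and 3.8. For the lower bounds we apply Proposition 3.10.

(a) Take $b=b_0$, define $z$ by $S_{b_0}(z)=T$, and put $a=g(z)$. Then $z\to\infty$ and $zg(z)\lesssim\log T$, so $z\lesssim x_T$. Let $|\varepsilon|=c_1\rho(x_T)$ with a small constant $c_1$.

By the doubling condition, $|\tilde b-b_0|\le\rho|b_0|$. The $\beta$-Hölder constant of $\tilde b-b_0$ is $O(c_1a^{1+\beta})$, so (1.2) holds by the assumption on $p$. If $g$ is bounded, take $\varepsilon>0$; then $\tilde b\le b_0$ and $\tilde b$ is bounded. If $g$ is unbounded, take $\varepsilon<0$; then $b_0\le\tilde b\le b_0/2\le-\gamma$ on the support of the perturbation. In both cases $\tilde b\in\Sigma_1$ for large $T$, and $D_T(\Sigma_1)\gtrsim\rho(x_T)$ follows.

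(b) We construct a drift whose right extreme lies at distance $O(\sqrt{\log T})$ and whose size there is of order $g$. Let $g_\infty=\lim g(x)/x$, and choose $\eta>0$ with $g_\infty+3\eta\le\min(C_0,L)$. Choose $x_0>A$ such that $g$ is $(g_\infty+\eta)$-Lipschitz on $[x_0,\infty)$. Fix $b_*\in\Sigma_2$, and put
$$M:=\max_{[x_0,x_0+1]}|b_*|,\qquad r_s(x):=\eta\min\{x-s,(3s-x)_+\}.$$
Let $\chi\ge0$ be a smooth function supported in $[4s,\infty)$, whose supremum and $\beta$-Hölder constant are at most $\eta$. Define $b^{s,\chi}=b_*$ on $(-\infty,x_0]$ and
$$-b^{s,\chi}=\max\big\{\min(|b_*|,g+M),\ g+M+r_s+\chi\big\}\quad\text{on }[x_0,\infty).$$

For all large $s$ this function belongs to $\Sigma_2$. Indeed, it equals $b_*$ on $[x_0,x_0+1]$, and maxima and minima preserve the Hölder condition. The first entry of the maximum lies between $g$ and $|b_*|$. The second is at most $C_0x$, because $r_s(x)\le\eta(x-s)$.

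On $[s,\infty)$ we have $-b^{s,\chi}=g+M+r_s+\chi$. The map $s\mapsto S_{b^{s,0}}(4s)$ is therefore at least of order $\exp(2\eta s^2)$, and it is continuous. For large $T$ it takes the value $T$ at some $s\lesssim\sqrt{\log T}$. Take
$$b=b^{s,0},\qquad z=4s,\qquad a=g(z)\lesssim\Gamma,\qquad\varepsilon=c_1a^{-1-\beta}.$$
Near $z$ we have $|b|=g+M\asymp a$. For small $c_1$ the function $\chi=\varepsilon a\phi(a(\cdot-z))$ is admissible, and $\tilde b=b^{s,\chi}\in\Sigma_2$. Proposition 3.10 gives $D_T(\Sigma_2)\gtrsim\Gamma^{-1-\beta}$. $\square$

## 4. EXTENSIONS AND SPECIAL CASES

**4.1. Drifts known outside a compact interval.** Let $I$ be a compact interval centred at zero. Let $\Sigma_0$ consist of the drifts in $\Sigma$ that equal a known function outside $I$ and are $\beta$-Hölder on $I$ with a fixed constant. This is the class in Theorem 3.5 of Dalalyan and Reiß (2006). The next result removes their condition $\beta>1/2$ and, with a different Gaussian experiment, improves their rate by the factor $T^{-1/(8\beta+4)}\log^2T$.

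**4.1. Corollary.** *For every $\beta\in(0,1]$, the experiment $\mathbb E(T)$ on $\Sigma_0$ is within $O(T^{-\beta/(4\beta+2)}\log^2T)$ of the Gaussian experiment*
$$dU_x=b(x)U_x\,dx+dB_x,\quad x\in I,\qquad U_0=u .$$

*Proof.* Any element of $\Sigma_0$ may serve as $b_0$ in (1.2), so Theorem 2.7 applies. By the Markov property, the restriction of $Y$ to $I$ is sufficient in $\mathbb B(T)$. Stop $R$ and $U$ when they first fall to $m/2$ or below. Until then, the last term of (3.1) is a perturbation of size $O(T^{-1/2})$ on $I$, so the stopped laws differ by $O(T^{-1/2})$ by Lemma 2.2. By Doob's inequality and the Gaussian tail of $u$, the process $U$ is stopped within $I$ with probability $O(1/T)$. $\square$

**4.2. Local Gaussian shifts.** The same tools give a bound for the local approximation by a shift experiment.

**4.2. Proposition.** *Let $f$ and $\mu_0\ge0$ be known continuous functions. Let $\Theta\subset\Sigma(\beta)$ satisfy $|\mu_b(0)-\mu_0(0)|\lesssim T^{-1/2}$ for all $b\in\Theta$. On $\Theta$, the distance between $\mathbb E(T)$ and the experiment $dZ_x=b(x)\sqrt{\mu_0(x)}\,dx+T^{-1/2}dB_x$, $x\in\mathbb R$, is at most a constant times*
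$$K^{-1}\log^2T+\sup_{b\in\Theta}\Big(\int_{\mathbb R}(b-f)^2\Big[\min(1,T\mu_b)+T\big(\sqrt{\mu_b}-\sqrt{\mu_0}\big)^2\Big]\Big)^{1/2}.$$

*Proof.* By Proposition 2.6 and Lemma 2.3, we may observe $dZ=(b-f)\sqrt Y\,dx+dB$ with $Y_0=\ell:=T\mu_0(0)$. Since $|\sqrt\ell-m(0)|\lesssim1$, Lemma 5.1 gives $\mathbf E(\sqrt Y-m)^2\lesssim\min(1,T\mu_b)$. Replace $\sqrt Y$ by $\sqrt{T\mu_0}$ using Lemma 2.2. Then add the known drift $f\sqrt{T\mu_0}$ and rescale. $\square$

Theorem 2.16 of Dalalyan and Reiß (2006) needs neither (1.2) nor the condition at zero, but it has the larger weights $\sqrt{T\mu_b}$ and $T|\mu_b-\mu_0|$. On a compact set, their first weight requires $\|b-f\|_{L^2}=o(T^{-1/4})$, whereas ours requires only $\|b-f\|_{L^2}=o(1)$.

## 5. APPENDIX

### 5.1. Moments of the branching diffusion.

**5.1. Lemma.** *Let $Y$ solve (1.3) with a locally bounded $b$ and $Y_0=\ell$. Then $Y/\psi_b^2$ is a martingale, and at every $x>0$*
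$$\mathbf EY=\ell\psi_b^2,\qquad\mathrm{Var}\,Y=4\ell\psi_b^2v_b,\qquad\mathbf P(Y=0)=e^{-\ell/(2S_b)},$$
$$\mathbf E(\sqrt Y-\sqrt\ell\,\psi_b)^2\le\min(4v_b,2\ell\psi_b^2),\qquad\mathbf E(\sqrt Y-\sqrt\ell\,\psi_b)^4\le240\,v_b^2 .$$

*Proof.* Itô's formula and a deterministic time change give $Y_x=\psi_b^2(x)N_{S_b(x)}$, where $dN=2\sqrt N\,dB$ and $N_0=\ell$. The Laplace transform of $N_s$ is $\mathbf Ee^{-rN_s}=\exp(-r\ell/(1+2rs))$ (Revuz and Yor 1999, Section XI.1). It yields the mass at zero, the mean $\ell$, the variance $4\ell s$, and the fourth central moment $192\ell s^3+48\ell^2s^2$.

The second moment bound follows from $|\sqrt N-\sqrt\ell|\le|N-\ell|/\sqrt\ell$ and $(\sqrt N-\sqrt\ell)^2\le N+\ell$. For the fourth moment, use the first of these inequalities when $\ell\ge s$, and $(\sqrt N-\sqrt\ell)^4\le(N-\ell)^2$ when $\ell<s$. $\square$

### 5.2. An estimator in the branching model.

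Where data are scarce, the estimator uses the strongest admissible restoring force. This keeps the process added in Proposition 2.5 small.

**5.2. Lemma.** *Let $n$ be large and $h=n^{-1/(2\beta+1)}$. In $\mathbb F(n)$ there is a locally bounded estimator $\hat b$ with the following property. For each $b\in\Sigma(\beta)$ there is an event $\mathcal A$ with $\mathbf P(\mathcal A^c)\lesssim h$, on which $\int_y^x(\hat b-b)\le C$ for all $0\le y\le x$, and such that*
$$\mathbf E\big[\mathbb 1_{\mathcal A}(\hat b-b)^2(x)\big]\lesssim(1+x)^2\min\{1,h^{2\beta}\psi_b^{-2}(x)\},\qquad x\ge0. \tag{5.1}$$

*Proof.* Let $\kappa=\inf\{x\ge0:Y_x\le1/h\}$, which is finite, and let $\bar\kappa=h\lfloor\kappa/h\rfloor$. On each cell $I_j=[jh,(j+1)h)\subset[0,\bar\kappa)$ put
$$\hat b(x)=b_0(x)+\frac1h\Big(\frac12\log\frac{Y_{(j+1)h}}{Y_{jh}}-\int_{I_j}b_0\Big).$$
For $x\ge\bar\kappa$ put $\hat b(x)=-C_0(1+x)$.

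The process $M=\frac12\log(Y/(n\psi_b^2))$ starts from zero and satisfies $dM=Y^{-1/2}dB-Y^{-1}dx$. Stop it at $\kappa'=\min(\kappa,\inf\{x:|M_x|=1\})$. On $[0,\kappa']$ we have $Y\asymp n\psi_b^2$ and $Y\ge1/h$, so $\psi_b^2\gtrsim(nh)^{-1}=h^{2\beta}$. It follows that $\kappa'\lesssim\log n$ and
$$\int_0^{\kappa'}Y^{-1}\lesssim\frac{v_b(\kappa')}{n\psi_b^2(\kappa')}\lesssim h .$$
Thus $\mathbf EM_{\kappa'}^2\lesssim h$, and $\mathcal A:=\{|M_{\kappa'}|<1\}$ has the required probability. On $\mathcal A$ we have $\kappa'=\kappa$. Since $h\log n\to0$, the function $\psi_b$ varies by a bounded factor on each cell that meets $[0,\kappa']$.

On $\mathcal A$, for $x\in I_j\subset[0,\bar\kappa)$,
$$|\hat b(x)-b(x)|\le L(1+x)^ph^\beta+h^{-1}|M_{(j+1)h}-M_{jh}|,\qquad\int_0^{jh}(\hat b-b)=M_{jh}. \tag{5.2}$$
So $\int_0^x(\hat b-b)$ is uniformly bounded for $x\le\bar\kappa$. Beyond $\bar\kappa$ we have $\hat b\le b$. This proves the bound on $\int_y^x(\hat b-b)$.

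For (5.1), first consider $\mathcal A\cap\{x\ge\bar\kappa\}$. There $|\hat b-b|(x)\lesssim1+x$ and $\psi_b^2(x)\lesssim\psi_b^2(\kappa)\lesssim h^{2\beta}$, which gives the required bound.

The event $\mathcal A\cap\{x<\bar\kappa\}$ is empty unless $\psi_b^2(x)\gtrsim h^{2\beta}$. In that case, for the cell $I_j$ containing $x$,
$$\int_{I_j\cap[0,\kappa']}Y^{-1}\lesssim\frac h{n\psi_b^2(x)}\lesssim1 .$$
The increment of the stopped process $M$ over $I_j$ therefore has second moment $O(h/(n\psi_b^2(x)))$. Since $(1+x)^{2p}\lesssim\psi_b^{-2}(x)$, inequality (5.2) bounds the contribution of this event by $Ch^{2\beta}\psi_b^{-2}(x)$. $\square$
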